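\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\hfill\rule{1.5ex}{1.5ex}\par\smallskip}
\newcommand{\head}[1]{\par\smallskip\noindent\textit{#1:}\ }
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}

\title{Limits to the Estimation of Algebraic Connectivity over Nearly Symmetric Random Graphs of Bounded Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask how long a network with random link failures must be observed before the algebraic connectivity of its expected graph can be estimated, when the two directions of a link are not equally reliable. We consider networks with at most $N$ nodes, bounded degree, and failures that are i.i.d.\ over time. The success probabilities are bounded away from zero and differ by at most $\delta$ between the two directions of each link. We prove that estimation within a factor $R$, bounded away from one, takes $\exp(\Theta(\delta N/R))$ time slots in the worst case, up to factors polynomial in $N$. Hence a fixed accuracy can be guaranteed after polynomially many slots if and only if $\delta=O(\log N/N)$. The lower bound holds for every estimator, even a centralized one that knows the topology. It rests on a network of maximum degree six, with all link probabilities in $[1/5,4/5]$, whose connectivity drops by a factor $R$ after an exponentially small change at a single receiver. The same example limits the ability of a controller to verify that a connectivity target has been met.
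\end{abstract}

\section{Introduction}

The speed at which the nodes of an ad-hoc network reach an agreement is commonly measured by the algebraic connectivity of the communication graph \cite{Fiedler}. Over a wireless medium, packets are lost at random, and one then looks at the connectivity of the expected graph, whose weights are the success probabilities of the links. These probabilities have to be learned from the packets that get through. They also need not be equal in the two directions of a link, since the two receivers may experience different interference. It is therefore natural to ask what this asymmetry costs in observation time.

Several works have addressed the estimation problem. Distributed power iterations for a fixed undirected graph were given in \cite{Yang}, \cite{Bertrand}. In \cite{DB}, Di Lorenzo and Barbarossa proposed a stochastic power iteration for random graphs, studied its almost sure convergence, and used it for power control. Their model lets the two directions of a link fail separately, but their convergence analysis treats the \emph{expected} Laplacian as a symmetric matrix. Methods for directed graphs were developed in \cite{LiQu}, \cite{Poonawala}, \cite{Asadi}, for given link weights. On the statistical side, the work in \cite{Hsu} estimates the spectral gap of a reversible Markov chain. The authors of \cite{Hsu} and \cite{Wolfer} note that, without reversibility, the available perturbation bounds depend exponentially on the number of states, and \cite{Wolfer} estimates a different quantity instead. The sensitivity of non-normal matrices to arbitrary perturbations is classical \cite{Trefethen}. The construction closest to ours is due to Mehta and Schulman \cite{Mehta}, who found poorly expanding doubly stochastic matrices whose nontrivial eigenvalues all vanish. Those matrices are dense and have polynomially small entries.

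These results do not settle the question for a sparse network with reasonably reliable links. There the topology is learned quickly, and only a small \emph{relative} error on each existing link remains. Such errors have little effect on the stationary distribution \cite{OCinneide}, \cite{Thiede}. They also have little effect on the standard example of non-normality, a path with a drift, whose spectrum is sensitive to a new link between its ends but not to the weights of its own links. One might then hope to extend the method of \cite{DB} to slightly asymmetric networks at a polynomial cost.

In this work we show how far such an extension can go. For bounded-degree networks with link probabilities bounded away from zero and asymmetry at most $\delta$, our contributions are: 1) an example in which changing two link probabilities by at most $e^{-c\delta N/R}$ divides the connectivity by more than $R$, whenever $\delta N/R$ exceeds a constant times $\log N$; 2) a perturbation bound with an exponent of the same order, for $R$ bounded away from one; 3) as a consequence, the worst-case observation time $\exp(\Theta(\delta N/R))$, up to polynomial factors, and the threshold $\delta\asymp\log N/N$ for estimation from polynomially many slots.

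Section II introduces the model and states the bounds on the observation time. Section III presents the two perturbation results behind them, and Section IV applies them to connectivity control. Section V concludes. The proofs are in the appendices.

\section{Estimation of Algebraic Connectivity over Asymmetric Random Graphs}

\subsection{Network Model}

The ideal topology is a connected undirected graph $G$ with at least two nodes. In slot $k$, we set $a_{ij}[k]=1$ if node $i$ receives the packet of its neighbor $j$, and $a_{ij}[k]=0$ otherwise. As in \cite{DB}, the matrices $A[k]=\{a_{ij}[k]\}$ are i.i.d.\ over time, with any joint law within a slot. With $p_{ij}=\mathbb{E}\,a_{ij}[k]$, the expected Laplacian is defined by
\[
(\bar Lx)_i=\sum_j p_{ij}(x_i-x_j).
\]
We fix an integer $d\ge6$ and a number $p_0\in(0,1/5]$.

\head{Assumption A.1} (\emph{Sparse, nearly symmetric links}) The graph $G$ has at most $N$ nodes and maximum degree at most $d$. On every edge,
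\[
p_{ij},\,p_{ji}\ge p_0,\qquad |p_{ij}-p_{ji}|\le\delta .
\]

Under A.1, zero is a simple eigenvalue of $\bar L$ and all other eigenvalues have positive real part. The algebraic connectivity is
\[
\gamma(\bar L)=\min\{\re\lambda:\ \lambda\ne0\text{ is an eigenvalue of }\bar L\}.
\]
It is the asymptotic rate of the mean consensus dynamics $\dot x=-\bar Lx$, and it equals $\lambda_2(\bar L)$ when $\delta=0$.

\subsection{Worst-Case Observation Time}

An estimator is a possibly randomized function $z$ of $A[1],\dots,A[k]$. This covers every distributed algorithm that runs for $k$ slots at fixed transmit powers, whatever its memory and message size. We call $z$ \emph{$R$-accurate} if
\begin{equation}\label{acc}
\mathbb{P}\big(\gamma(\bar L)/R\le z\le\gamma(\bar L)\big)\ge 2/3
\end{equation}
for every network satisfying A.1. A two-sided guarantee is brought to this form by rescaling $z$. Let $k^*(N,\delta,R)$ be the least $k\ge1$ for which an $R$-accurate estimator exists. We can now state the main result.

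\head{Theorem 1} Fix $R_0>1$. There are constants $c,C>0$, depending only on $d$, $p_0$ and $R_0$, such that, for all $N\ge2$, $\delta\in[0,1]$ and $R\ge R_0$,
\begin{equation}\label{main}
N^{-1}e^{c\,\delta N/R}\ \le\ k^*(N,\delta,R)\ \le\ CN^9e^{C\delta N/R}.
\end{equation}
The lower bound holds even if $G$ is known and the directed links fail independently. The estimator in Table 1 achieves the upper bound.

\begin{proof}
See Appendix B.
\end{proof}

\begin{center}
\fbox{\parbox{0.92\linewidth}{\textbf{Table 1: Least Connectivity Compatible with the Data}
\begin{enumerate}
\item Compute $\hat p_{ij}=k^{-1}\sum_{l=1}^k a_{ij}[l]$ and $\eta_k=\sqrt{\log(6dN)/(2k)}$.
\item Consider all the assignments $p'$ on the same nodes that satisfy A.1 and $\max_{i,j}|p'_{ij}-\hat p_{ij}|\le\eta_k$.
\item Output the infimum of $\gamma(\bar L')$ over these assignments, or zero if there is none.
\end{enumerate}}}
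\end{center}

Theorem 1 has two immediate consequences. First, for each fixed $R>1$, the time $k^*$ is polynomial in $N$ if and only if $\delta=O(\log N/N)$. Second, for large $N$ and $k\ge N^{10}$, the best factor that can be guaranteed after $k$ slots is
\[
\Theta\Big(1+\frac{\delta N}{\log k}\Big).
\]

\head{Remark 1} If $\delta=0$, one can symmetrize the frequencies $\hat p_{ij}$. The Courant--Fischer theorem then gives a relative error $O(\sqrt{\log N/k})$. For any fixed $\delta>0$, instead, polynomially many slots leave a worst-case uncertainty factor of order at least $N/\log N$.

\section{Sensitivity of Algebraic Connectivity}

The lower bound in (\ref{main}) comes from two networks that are almost impossible to tell apart.

\head{Theorem 2} There are absolute constants $c_1,c_2,C_1>0$ with the following property. Let $N\ge2$, $\delta\in(0,1]$, $R\ge1$ and $\delta N\ge C_1R\log N$. Then there are a graph of maximum degree six and two assignments $p,p'$ on it, with values in $[1/5,4/5]$ and satisfying A.1, such that:
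\begin{enumerate}
\item $p$ and $p'$ differ only on the two links entering one node, and by at most $e^{-c_2\delta N/R}$;
\item $\gamma(\bar L)\ge c_1\delta^2$;
\item $\bar L'$ has a real eigenvalue in $(0,c_1\delta^2/R)$.
\end{enumerate}

\begin{proof}
See Appendix C.
\end{proof}

The small eigenvalue is real, so the example also applies when the eigenvalues are ordered by modulus, as in \cite{Poonawala}.

\head{Remark 2} The idea can be explained with transfer functions in a delay variable $y$. A long route followed by an accumulator has transfer function $y^T/(1-y)$, and it creates slow modes when placed in a feedback loop. For $\ell$ a power of two,
\begin{equation}\label{idea}
\frac{y^{T}}{1-y}+y^{T-\ell}(1+y)(1+y^2)\cdots(1+y^{\ell/2})=\frac{y^{T-\ell}}{1-y}.
\end{equation}
Thus a parallel branch with \emph{positive} weights hides part of the delay. Nested branches of total size $O(T)$ hide almost all of it. A relative error $\eta$ on the long route brings back a term $\eta y^T/(1-y)$, which is large for $y>1$ even if $\eta$ is exponentially small. This type of cancellation underlies finite spectrum assignment for delay systems \cite{Manitius}. The difficulty here is that each link works almost equally well in both directions. The resulting reflections spoil (\ref{idea}), which must hold to exponential precision. We deal with them by inserting in the long route a mirror image of the parallel branch, so that all branches suffer the same distortion.

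\smallskip
The next result shows that the exponent in Theorem 2 has the largest possible order.

\head{Theorem 3} Fix $\theta\in(0,1)$. There is a constant $C$, depending only on $d$, $p_0$ and $\theta$, such that, for any two assignments $p,p'$ on the same graph that satisfy A.1 with $\delta\in[0,1]$, and any $t\in(0,\theta]$,
\[
\max_{i,j}|p_{ij}-p'_{ij}|\le C^{-1}N^{-4}e^{-Ct\delta N}
\quad\Longrightarrow\quad \gamma(\bar L')\ge t\,\gamma(\bar L).
\]

\begin{proof}
See Appendix D.
\end{proof}

The proof uses Blaschke products, as do the resolvent bounds in \cite{DaviesSimon}, \cite{Szehr}. Counting every eigenvalue equally would put $N$ in the exponent. The gain to $\delta N$ comes from the fact that the asymmetry matters mainly for eigenvalues of size $O(\delta^2)$, and there are only $O(1+\delta N)$ of them. No lower bound on $\gamma(\bar L)$ is required.

\section{Connectivity Control}

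The controller in \cite{DB} raises or lowers the transmit power according to whether the estimated connectivity is below or above a target $\lambda^*$. Theorem 2 bounds the time needed to make this decision reliably at a fixed operating point.

\head{Corollary 1} Under the hypotheses of Theorem 2, let $\lambda^*=c_1\delta^2$. Suppose that a test distinguishes $\gamma(\bar L)\ge\lambda^*$ from $\gamma(\bar L)<\lambda^*/R$, with error probability at most $1/3$ on every such network satisfying A.1. Then it uses $k\ge\frac16e^{c_2\delta N/R}$ slots, even if $G$ is known and the directed links fail independently.

\begin{proof}
Take the two networks of Theorem 2, with independent failures. Their observations over $k$ slots can be coupled so that they differ with probability at most $2ke^{-c_2\delta N/R}$. The test requires this probability to be at least $1/3$.
\end{proof}

\head{Remark 3} Some forms of asymmetry are harmless. Suppose that the success probability is known to depend only on the receiver, as in the collision model of \cite{DB} with the average degree replaced by the receiver's degree. Then $\bar L=DL_G$, where $D$ is positive diagonal and $L_G$ is the Laplacian of $G$. This matrix has the spectrum of $L_G^{1/2}DL_G^{1/2}$, so a relative error on $D$ causes at most the same relative error on $\gamma$.

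\section{Conclusions}

For bounded-degree networks with link probabilities bounded away from zero, we have shown that the worst-case cost of estimating the algebraic connectivity is governed by the product $\delta N$. No algorithm can guarantee a fixed accuracy in polynomial time beyond $\delta=O(\log N/N)$, and up to that level this is statistically possible.

The results are asymptotic and concern the worst case. The constants in the example are very poor, and we have not optimized the polynomial factors in (\ref{main}). We make no claim on the computational cost of Table 1. We also do not determine the observation time for the narrower classes of balanced networks or random geometric graphs.

\appendices

\section{Auxiliary Results}

We recall two facts about the Laplacian $L$ of a digraph with at most $N$ nodes and weights $p_{ij}\ge0$.

\head{Theorem 4 (matrix-forest theorem \cite{Chebotarev})} For $\rho>0$, the determinant of $\rho I+L$ and the entries of its adjugate are polynomials in the $p_{ij}$, of degree less than $N$, with nonnegative coefficients. The matrix $\rho(\rho I+L)^{-1}$ is stochastic.

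\head{Theorem 5 (Dmitriev--Dynkin \cite{Dmitriev})} Every nonzero eigenvalue of $L$ satisfies $|\arg\lambda|\le\pi/2-\pi/N$. In particular, $|\lambda|\le (N/2)\re\lambda$.

\smallskip
We also need two standard consequences of the maximum principle.

\head{Lemma 1} Let $F$ be a rational function, bounded at infinity, whose poles, with multiplicity, are among $z_1,z_2,\dots$ (a finite list).

(a) If $|z_i|>|z|>r>0$ for all $i$, then
\[
|F(z)|\le\max_{|u|=r}|F(u)|\ \prod_i\Big(1+\frac{(|z_i|+r)(|z|-r)}{r(|z_i|-|z|)}\Big).
\]

(b) If $|\im z_i|<a$ for all $i$, and $|\im z|\le a$, then
\[
|F(z)|\le\sup_{\im u=a}|F(u)|\ \prod_i\Big(1+\frac{16a^2}{|z-z_i|^2}\Big)^{1/2}.
\]

\begin{proof}
For (a), apply the maximum principle on $|z|\ge r$ to $F(z)\prod_i r(z-z_i)/(\bar z_iz-r^2)$. The identity
\[
|\bar z_iz-r^2|^2=r^2|z-z_i|^2+(|z_i|^2-r^2)(|z|^2-r^2)
\]
shows that each resulting factor is largest when $z$ and $z_i$ have the same argument, where it takes the stated value. For (b), use $F(z)\prod_i(z-z_i)/(z-z_i^*)$ on $\im z\le a$, where $z_i^*$ is the reflection of $z_i$ in the line $\im z=a$. Here $|z-z_i^*|^2=|z-z_i|^2+4(a-\im z)(a-\im z_i)$.
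\end{proof}

\section{Proof of Theorem 1}

Suppose first that $\delta N\ge C_1R\log N$; taking $C_1$ large, this implies $N\ge6$. An $R$-accurate estimator gives a test as in Corollary 1, by checking whether $z\ge\lambda^*/R$. Hence $k^*\ge N^{-1}e^{c_2\delta N/R}$. If $\delta N<C_1R\log N$, the left side of (\ref{main}) is at most one for $c\le1/C_1$. This proves the lower bound.

There are at most $dN$ directed links. By Hoeffding's inequality, $\max|\hat p_{ij}-p_{ij}|\le\eta_k$ with probability at least $2/3$. On this event the true assignment is considered in Table 1, so $z\le\gamma(\bar L)$. Every other assignment considered is within $2\eta_k$ of $p$, and it has the same graph if $2\eta_k<p_0$. Theorem 3, with $\theta=1/R_0$ and $t=1/R$, then gives $z\ge\gamma(\bar L)/R$ as soon as $2\eta_k\le C^{-1}N^{-4}e^{-C\delta N/R}$. Solving for $k$ gives the upper bound.

\section{Proof of Theorem 2}

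Steps 1--4 build a multigraph with an associated matrix $M(y)$, whose determinant has a single zero in $|y|\le2$ although its inverse is exponentially large. Steps 5 and 6 turn it into a network. The matrix $M$ is the usual vertex matrix of a metric graph \cite{Berkolaiko}, with a drift on each edge.

\head{Step 1 (two-ports)} Let $\epsilon>0$ be a small absolute constant, fixed at the end of Step 4. Until then, $C$ and the constants in $O(\cdot)$ are absolute and independent of $\epsilon$. For complex $y$, put $w=\epsilon y$.

Consider a multigraph in which each edge has an orientation, an integer length $\ell\ge1$ and a gain $g>0$. The matrix $M(y)$ is indexed by the vertices. An edge from $u$ to $v$ adds to rows and columns $u,v$ the block
\begin{equation}\label{block}
\begin{pmatrix}\alpha&-f\\-b&\beta\end{pmatrix},\qquad
\alpha=\beta=\frac{1+w^{2\ell}}{1-w^{2\ell}},\quad
f=\frac{2g\,w^\ell}{1-w^{2\ell}},\quad
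b=\frac{2g^{-1}w^\ell}{1-w^{2\ell}}.
\end{equation}
A loop adds the sum of these four entries to a diagonal entry. A \emph{line} $(\ell,h)$ is an edge of length $\ell$ and gain $h\epsilon^{-\ell}$. It has $f=2hy^\ell/(1-w^{2\ell})$ and $b=2h^{-1}(\epsilon w)^\ell/(1-w^{2\ell})$.

A \emph{two-port} is a subgraph that meets the rest only at an input and an output vertex. Eliminating its interior vertices by a Schur complement leaves a $2\times2$ block, whose entries we again call $\alpha,-f,-b,\beta$. Blocks add under parallel connection.

Now let two-ports $0,\dots,J$ be connected in series. Let $D_1,\dots,D_J$ be the diagonal entries at the junctions, including any loops, and put $\chi_i=f_ib_i/(D_iD_{i+1})$ for $1\le i<J$. Define $\cK(\chi)=\sum_I\prod_{i\in I}(-\chi_i)$, where $I$ ranges over the finite sets with no two consecutive indices. The tridiagonal matrix of the junctions has determinant $\Delta=\cK(\chi)\prod_iD_i$, and Cramer's rule gives
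\begin{equation}\label{series}
f=\frac{\prod_i f_i}{\Delta},\qquad b=\frac{\prod_i b_i}{\Delta},\qquad
\alpha=\alpha_0-\frac{f_0b_0}{D_1}\,\frac{\cK(\chi_2,\chi_3,\dots)}{\cK(\chi_1,\chi_2,\dots)},
\end{equation}
with a symmetric formula for $\beta$. We have $\cK(0)=1$, and $\cK$ is $e$-Lipschitz on the set of sequences with $\sum_i|\chi_i|\le1$, for the norm $\sum_i|\chi_i|$.

Let $n$ be a power of two with $64\le n\le N$, and let $m$ be the power of two with $\log_2n\le m<2\log_2n$. We work on
\[
\Omega=\{y:\ 1/2\le|y|\le2,\ |y-1|\ge1/n\}.
\]
For $\ell\ge m$, the symbol $\cO_\ell$ denotes a quantity of modulus at most $(C\epsilon)^\ell$. It absorbs any factor bounded by $C^\ell$. This includes $1/(1-y)$, whose modulus on $\Omega$ is at most $n\le2^\ell$.

\head{Step 2 (a chain and its mirror image)} Let $(\sigma,\sigma')$ be either $(\epsilon,1/3)$ or $(1/3,\epsilon)$, and put
\[
\Pi_s(\sigma)=\big(1+(w/\sigma)^s\big)\big(1+(\sigma w)^s\big)=1+(\sigma^s+\sigma^{-s})w^s+w^{2s}.
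\]
The \emph{cell} of size $s$ consists of three parallel edges, with lengths $s,2s,2s$ and gains $g_0,g_0g_1,g_0g_2$, where
\[
g_0=3\epsilon^{-s},\qquad g_1+g_2=\sigma^s+\sigma^{-s},\qquad g_1^{-1}+g_2^{-1}=\sigma'^{\,s}+\sigma'^{\,-s}.
\]
Positive solutions exist because the product of the last two right sides is at least four. By (\ref{block}), the cell has
\begin{equation}\label{cell}
f=\frac{6y^s\,\Pi_s(\sigma)}{1-w^{4s}},\qquad
b=\frac{2(\epsilon w)^s\,\Pi_s(\sigma')}{3(1-w^{4s})}.
\end{equation}
Its two diagonal entries have a common value $\alpha^{(s)}$. Both $|\alpha^{(s)}-3|$ and $|fb|$ are at most $(C\epsilon)^s$. The key point is that \emph{$\alpha^{(s)}$ and $fb$ do not change when $\sigma$ and $\sigma'$ are exchanged}.

Let $\ell\ge m$ be a power of two and let $T$ be an integer in $[12\ell,24\ell]$. The \emph{chain} $Z(\ell,T,\sigma)$ is the series connection of four lines $(\ell,1)$, the cells of sizes $1,2,4,\dots,2\ell$, and a line $(T-8\ell,8)$. Its first three junctions carry loops of length one:
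\begin{itemize}
\item the first has one loop, with $g+g^{-1}=2/\sigma'$;
\item the second has two loops, each with $g+g^{-1}=(3\sigma'+1/\sigma')/2$;
\item the third has one loop, with $g+g^{-1}=2/(3\sigma)$.
\end{itemize}
All these values are at least two, so positive gains exist.

\head{Lemma 2} There is a function $U(y)=(1+O(\epsilon))/(y(1-y/3))$, real for real $y$ and independent of $\ell,T,\sigma$, such that on $\Omega$ the chain has $\alpha,\beta=1+\cO_\ell$, $b=\cO_\ell$, and
\begin{equation}\label{chain}
f=U\,\frac{y^T-y^{T+4\ell}}{1-y}+\cO_\ell\quad(\sigma=\epsilon),\qquad
f=U\,\frac{y^T}{1-y}+\cO_\ell\quad(\sigma=1/3).
\end{equation}
Its determinant $\Delta$ is a positive constant times $(1-y/3)(1+O(\epsilon))$, with an additional factor $1-y$ if $\sigma=1/3$.

\begin{proof}
The two lines at each of the first three junctions contribute $2+\cO_\ell$. Adding the loops, we find that, up to factors $1+\cO_\ell$,
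\begin{equation}\label{loops}
D_1=\frac{4(1-w/\sigma')}{1-w^2},\quad
D_2=\frac{6(1-\sigma'w)(1-w/(3\sigma'))}{1-w^2},\quad
D_3=\frac{4(1-w/(3\sigma))}{1-w^2}.
\end{equation}
We compare the other junctions with those of an infinite series of cells. Put $E_0=1+\alpha^{(1)}$ and $E_j=\alpha^{(2^{j-1})}+\alpha^{(2^j)}$ for $j\ge1$. Let $\tilde\chi_j$ be the product $fb$ of the cell of size $2^j$, divided by $E_jE_{j+1}$. Define
\[
V=\frac1{\cK(\tilde\chi)}\cdot\frac4{E_0}\prod_{j\ge1}\frac6{E_j}\prod_{j\ge0}\frac1{1-w^{4\cdot2^j}}=1+O(\epsilon).
\]
By the observation after (\ref{cell}), $V$ is the same for both values of $\sigma$.

In the finite chain, the fourth junction has entry $E_0+\cO_\ell$, the junctions between cells have entries $E_j$, and the last one has entry $4+\cO_\ell$. The $\chi_i$ of the lines and of the last cell are $\cO_\ell$. The cells of size at least $2\ell$ affect $V$ by $\cO_\ell$. This and (\ref{loops}) prove the claim on $\Delta$.

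If there are $J'$ cells, the numerical constants in $\prod f_i$ and in $\Delta$ are $2^4\cdot16\cdot6^{J'}$ and $96\cdot4^2\cdot6^{J'-1}$, which are equal. The powers of $y$ add up to $4\ell+(4\ell-1)+(T-8\ell)=T-1$. Therefore
\[
f=(1+\cO_\ell)\,\frac{V(1-w^2)^3\,y^{T-1}\prod_s\Pi_s(\sigma)}
{(1-w/\sigma')(1-\sigma'w)(1-w/(3\sigma'))(1-w/(3\sigma))}.
\]
The product over $s=1,2,4,\dots,2\ell$ telescopes:
\[
\prod_s\Pi_s(\sigma)=\frac{(1-(w/\sigma)^{4\ell})(1-(\sigma w)^{4\ell})}{(1-w/\sigma)(1-\sigma w)}.
\]
The six linear factors in the denominator of $f$ now form a product that is symmetric in $\sigma,\sigma'$. Moreover, $(\sigma w)^{4\ell}=\cO_\ell$, while $(w/\sigma)^{4\ell}$ is $y^{4\ell}$ for $\sigma=\epsilon$ and $\cO_\ell$ for $\sigma=1/3$. This gives (\ref{chain}), with
\[
U=\frac{V(1-w^2)^3}{y(1-y/3)(1-\epsilon w)(1-3w)(1-w/3)(1-w)}.
\]
Finally, every $|b_i|$ is at most one, the two end lines have $b_i=\cO_\ell$ and $f_ib_i=\cO_\ell$, and $1/|\Delta|$ and $1/|D_1|$ are at most $C^\ell$. The claims on $b,\alpha,\beta$ follow from (\ref{series}).
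\end{proof}

For small $\epsilon$, we have $|U|\le3$ on $\Omega$, and $U\ge1$ for real $y\in[1,2]$.

\head{Step 3 (hiding the delay)} Let $X_n=Z(n,14n,1/3)$. For $\ell=n/2,n/4,\dots,m$, connect in parallel the five two-ports
\[
X_{2\ell}\quad\text{and}\quad Z(\ell,T,\epsilon),\quad T=12\ell,\ 16\ell,\ 20\ell,\ 24\ell,
\]
and place a line $(\ell,3)$ before and after the result. This defines $X_\ell$. The multigraph $\Gamma$ is $X_m$ together with a line $(2m,h)$, with $h=2^{-18m}$, from its output to its input. From now on, $M$ is the matrix of $\Gamma$.

Every vertex of $\Gamma$ has degree $2$, $4$ or $6$, loops counted twice. A chain has total length less than $T+16\ell$, so $\Gamma$ has total length less than $200n$.

We also allow a perturbation of the last line of $X_n$, in which $f$ and $b$ are multiplied by $1+\zeta$, with $|\zeta|\le1/2$, and $\alpha,\beta$ change by $\cO_n$. The proof of Lemma 2 still applies, and it multiplies the value of $f$ for $X_n$ by $1+\zeta$. Put
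\begin{equation}\label{xi}
\xi=\zeta\,U y^{16n}/(1-y).
\end{equation}
We assume that either $\zeta=0$ and $y\in\Omega$, or $y\in[1+1/n,2]$ and $0\le\xi\le4/h$. We claim that $X_\ell$ satisfies
\begin{equation}\label{induct}
|\alpha-1|,\quad|\beta-1|,\quad|b|,\quad
\Big|f-U\frac{y^{14\ell}}{1-y}-\xi y^{-2\ell}\Big|\ \le\ \epsilon^{\ell/2}.
\end{equation}

For $\ell=n$, this follows from Lemma 2 if $\epsilon$ is small. Suppose that it holds for $2\ell$, so that the inherited errors are at most $\epsilon^\ell$. The four chains contribute $U(y^{12\ell}-y^{28\ell})/(1-y)+\cO_\ell$ to $f$. Hence the parallel connection has
\[
\alpha,\beta=5+\cO_\ell,\qquad b=\cO_\ell,\qquad f=U\frac{y^{12\ell}}{1-y}+\xi y^{-4\ell}+\cO_\ell .
\]
In particular, $|f|\le C^\ell$. Adding the two lines gives $\Delta=36+\cO_\ell$ and multiplies $f$ by $y^{2\ell}(1+\cO_\ell)$. By (\ref{series}), the four quantities in (\ref{induct}) are at most $(C\epsilon)^\ell$. The constant $C$ is the same at every level, so the induction closes when $C^2\epsilon\le1$.

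Eliminate all vertices except the two terminals of $X_m$, and include the closing line. The remaining $2\times2$ matrix has determinant
\begin{equation}\label{last}
4-2h\xi-2hU\frac{y^{16m}}{1-y}+\vartheta',\qquad |\vartheta'|\le(C\sqrt\epsilon)^m .
\end{equation}
The third term has modulus at most $6\cdot2^{-m}<1/2$. For small $\epsilon$, therefore, (\ref{last}) is within one of $4-2h\xi$.

\head{Step 4 (one zero and a large inverse)} Take $\zeta=0$. Then $\det M$ is the product of (\ref{last}) and of all the determinants $\Delta$ met above. Only $X_n$ contributes a factor $1-y$. Thus, on $\Omega$, $\det M$ is $1-y$ times a product of continuous functions with positive real part. It is analytic for $|y|<1/\epsilon$. The argument principle on the circles $|y|=2$ and $|y-1|=1/n$ shows that
\begin{equation}\label{zero}
\det M\text{ has exactly one zero }y_*\text{ in }|y|\le2,\quad\text{and}\quad|y_*-1|<1/n.
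\end{equation}
By conjugate symmetry, $y_*$ is real.

Next, let $q\ge6$ be an even integer, and fix
\begin{equation}\label{tau}
y=e^\tau,\qquad 3\log N/n\le\tau\le\log2 .
\end{equation}
The last line of $X_n$ has length $6n$. Insert a vertex $o$ in it, at distance $3n+1/q$ from its start, and split the logarithm of its gain in proportion to the lengths. For $y>0$, the formulas (\ref{block}) make sense for noninteger lengths. They define a matrix $\hat M$ with $\hat M_{oo}\in[2,3]$. Eliminating $o$ gives back $M$, so $\hat M$ is invertible.

Replacing $\hat M_{oo}$ by $\hat M_{oo}/(1+\zeta)$ and eliminating $o$ produces a perturbation of the type allowed in Step 3. As $\xi$ ranges over $[0,4/h]$, equations (\ref{xi}) and (\ref{tau}) give
\[
|\zeta|\le4n^{36}e^{-16n\tau}\le4e^{-4n\tau}\le1/2 .
\]
Over this range, (\ref{last}) is real and continuous, and it changes sign. Hence the modified matrix is singular for some such $\zeta$. Its $(o,o)$ entry has changed by an amount $\omega$ with $|\omega|\le6|\zeta|$, and singularity means that $1+\omega(\hat M^{-1})_{oo}=0$. We conclude that
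\begin{equation}\label{large}
|(\hat M^{-1})_{oo}|\ge e^{4n\tau}/24 .
\end{equation}
We now fix $\epsilon$ small enough for Steps 2--4. Below, $c$ and $C$ denote positive absolute constants.

\head{Step 5 (the network)} Subdivide each edge of $\Gamma$ of length $\ell$ into $q\ell$ segments. The result is a connected bipartite graph without cycles of length four. Let $d_u$ be its degrees. For adjacent $u,v$ on an edge of gain $g$, put $B_{uv}=g^{\pm1/(q\ell)}/d_u$, with the plus sign along the orientation. The other entries of $B$ are zero.

Every complex $x\notin[-1,1]$ can be written as $x=\cosh\nu$ with $\re\nu>0$. In the matrix $\mathrm{diag}(d_u)(xI-B)$, the interior of a path of $J$ segments has determinant $\sinh(J\nu)/\sinh\nu\ne0$. After it is eliminated, the path contributes $\sinh\nu\coth(J\nu)$ to the diagonal at each end, and $-g^{\pm1}\sinh\nu/\sinh(J\nu)$ off the diagonal. The Schur complement on the vertices of $\Gamma$ is therefore
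\begin{equation}\label{schur}
\sinh\nu\cdot M(y),\qquad \epsilon y=e^{-q\nu}.
\end{equation}

Put $\nu_*=-q^{-1}\log(\epsilon y_*)$, $\nu_2=-q^{-1}\log(2\epsilon)$ and $x_*=\cosh\nu_*$. By (\ref{zero}) and (\ref{schur}), $x_*$ is an eigenvalue of $B$. Moreover, every eigenvalue either has modulus at most $\cosh\nu_2$, or equals $\cosh(\nu_*+2\pi\mathrm{i}j/q)$ for an integer $j$. For real $\nu,\phi$, we have $|\cosh(\nu+\mathrm{i}\phi)|^2=\cosh^2\nu-\sin^2\phi$. Hence $x_*$ is the Perron root of $B$, and
\begin{equation}\label{gap}
|x|^2/x_*^2\le1-c/q^2\quad\text{for every eigenvalue }x\ne\pm x_* .
\end{equation}

Let $\psi$ be the positive right Perron vector. Define a stochastic matrix $P$, similar to $B/x_*$, and numbers $r_{uv}$ by
\[
P_{uv}=\frac{B_{uv}\psi_v}{x_*\psi_u}=\frac{r_{uv}}{d_ux_*}.
\]
Then $r_{uv}r_{vu}=1$ for adjacent vertices, and $\sum_vr_{uv}=d_ux_*$.

We claim that $r_{uv}=1+O(1/q)$ for adjacent vertices. Number a subdivided edge $0,1,\dots,J$ from either end. The products $\varphi_j=r_{01}\cdots r_{j-1,j}$ satisfy $\varphi_{j+1}+\varphi_{j-1}=2x_*\varphi_j$, with $\varphi_0=1$ and $\varphi_J>0$. Solving this recurrence gives
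\[
r_{01}\ge\frac{\sinh((J-1)\nu_*)}{\sinh(J\nu_*)}=\cosh\nu_*-\sinh\nu_*\coth(J\nu_*)\ge1-C/q .
\]
At a vertex of $\Gamma$, at most six such numbers have average $x_*=1+O(q^{-2})$. So the claim holds at both ends of each edge. Along the edge, $r_{j,j+1}=2x_*-1/r_{j-1,j}$. This is the iteration of an increasing map, so the sequence is monotone, and the claim follows.

The \emph{nodes} of the network are the vertices at odd distance from the vertices of $\Gamma$. There are at most $100qn$ of them, and $o$ is one of them. Let $Q$ be the restriction of $P^2$ to the nodes, and set $\bar L=3(I-Q)$. Two nodes are linked when they have a common neighbor $v$, which is then unique, and
\begin{equation}\label{probs}
p_{ij}=3P_{iv}P_{vj}=\frac{3}{2d_v}+O(1/q),\qquad d_v\in\{2,4,6\}.
\end{equation}
This graph is connected. Each node is adjacent in the subdivision to at most one vertex of $\Gamma$, so it has at most $5+1$ links, and $o$ has two. By (\ref{gap}), $\gamma(\bar L)\ge c/q^2$.

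\head{Step 6 (the perturbed network)} For $y$ as in (\ref{tau}), put $\nu=-q^{-1}\log(\epsilon y)$, $\mu=\cosh\nu/x_*$ and $\lambda=3(1-\mu^2)$. Since $\nu_*-\nu=(\tau-\log y_*)/q$ and $|\log y_*|\le\tau/2$,
\begin{equation}\label{lam}
c\tau/q^2\le\lambda\le C\tau/q^2 .
\end{equation}
By (\ref{zero}) and bipartiteness, $\pm\mu$ are not eigenvalues of $P$. We use $(\mu I-P)^{-1}=(\mu I+P)(\mu^2I-P^2)^{-1}$, and then (\ref{schur}) with $o$ retained, to obtain
\[
H:=\big((\bar L-\lambda I)^{-1}\big)_{oo}=\frac{\big((\mu I-P)^{-1}\big)_{oo}}{3\mu}=\frac{2x_*}{3\mu\sinh\nu}\,(\hat M^{-1})_{oo}.
\]
If $qn\le N$ and $N$ is large, (\ref{large}) and (\ref{lam}) give $|\lambda H|\ge ce^{4n\tau}/N\ge e^{n\tau}+1$.

Multiply the probabilities of the two links entering $o$ by $1+\eta$. This multiplies row $o$ of $\bar L$ by $1+\eta$, so
\[
\det(\bar L'-\lambda I)=\det(\bar L-\lambda I)\,\big(1+\eta(1+\lambda H)\big).
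\]
The real number $\eta=-1/(1+\lambda H)$ makes $\lambda$ an eigenvalue of $\bar L'$, and $|\eta|\le e^{-n\tau}$.

It remains to choose the parameters, in the following order.
\begin{itemize}
\item Take an even $q\asymp1/\delta$ so large that the error in (\ref{probs}) is at most $\delta/50$. Then $\gamma(\bar L)\ge c_1\delta^2$.
\item Let $n$ be the largest power of two with $100qn\le N$. Then $n\ge c\delta N$.
\item Take $\tau=c_3/R$, where $c_3\le\log2$ is so small that (\ref{lam}) gives $\lambda<c_1\delta^2/R$.
\end{itemize}
If $C_1$ is large, the hypothesis $\delta N\ge C_1R\log N$ ensures that $n\ge64$, that (\ref{tau}) holds, and that $N$ is large. It also gives $|\eta|\le N^{-3}\le\delta/50$. By (\ref{probs}), both assignments lie in $[1/5,4/5]$ and satisfy A.1. Finally, $|\eta|\le e^{-n\tau}\le e^{-c_2\delta N/R}$. This proves Theorem 2.

\section{Proof of Theorem 3}

Here constants may depend on $d$, $p_0$ and $\theta$. Write $L=\bar L$, $L'=\bar L'$, $\gamma=\gamma(L)$ and $\eta=\max|p_{ij}-p'_{ij}|$, and put $K=1+\delta N$. Let $\lambda_i$ denote the nonzero eigenvalues of $L$, with multiplicity. We will show that, for $\theta/K\le t\le\theta$,
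\begin{equation}\label{goal}
\gamma(L')<t\gamma\quad\Longrightarrow\quad 1\le CN^4\eta\,e^{CtK}.
\end{equation}
This gives the theorem after enlarging $C$; for smaller $t$, we use (\ref{goal}) at $t=\theta/K$. In proving (\ref{goal}), we may assume that $N^4\eta$ is below any fixed constant.

\head{Step 1 (location of the spectrum)} Let $S$ be the symmetric Laplacian with weights $(p_{ij}+p_{ji})/2$, and put $a=\sqrt{2d/p_0}\,K/N$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{form}
\|(L-S)v\|^2\le\frac{d\delta^2}{2p_0}\,v^*Sv\le\frac{a^2}4\,v^*Sv .
\end{equation}
Let $|\im\kappa|\ge a$. For every $s\ge0$, both $|s-\kappa|$ and $|s+\kappa|$ are at least $a$, and one of them is at least $s$. Hence $\|(S-\kappa^2I)^{-1}\|_2\le a^{-2}$ and, by (\ref{form}), $\|(L-S)(S-\kappa^2I)^{-1}\|_2\le1/2$. It follows that
\begin{equation}\label{res}
\|(L-\kappa^2I)^{-1}\|_2\le2a^{-2}\le CN^2\qquad(|\im\kappa|\ge a).
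\end{equation}
In particular, $|\im\sqrt{\lambda_i}|<a$ for all $i$.

\head{Step 2 (few small eigenvalues)} We claim that
\begin{equation}\label{count}
\sum_i\frac{a^2}{a^2+\re\lambda_i}\le CK .
\end{equation}
Take an orthonormal Schur basis of $L$, so that $\lambda_i=v_i^*Lv_i$. By (\ref{form}), $a^2+\re\lambda_i\ge\frac12v_i^*(S+a^2I)v_i$. By Jensen's inequality, the sum in (\ref{count}) is then at most $2a^2\tr(S+a^2I)^{-1}$.

Let $N_0\le N$ be the number of nodes, and put $r=\min\{N_0,\lceil1/a\rceil\}$. Each node $j$ lies in a connected set of $r$ nodes. For any vector $v$, some node of this set has $|v(\cdot)|\le\|v\|/\sqrt r$. Following a path from $j$ to that node gives
\[
|v(j)|\le\|v\|/\sqrt r+\sqrt{r\,v^*Sv/p_0}.
\]
Therefore
\[
\big((S+a^2I)^{-1}\big)_{jj}=\sup_{v\ne0}\frac{|v(j)|^2}{v^*(S+a^2I)v}\le\frac1{a^2r}+\frac r{p_0}.
\]
Summing over $j$ gives $a^2\tr(S+a^2I)^{-1}\le1+aN+a(1+a)N/p_0\le CK$, which proves (\ref{count}).

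\head{Step 3 (comparison of the determinants)} Define
\[
F(\lambda)=\frac{\det(L'-\lambda I)}{\det(L-\lambda I)}-1 .
\]
The simple zeros at the origin cancel. So $F$ is bounded at infinity and its poles are among the $\lambda_i$. Put $\tau=t\gamma$. If $\gamma(L')<\tau$, then $L'$ has an eigenvalue $\lambda'$ with $0<\re\lambda'<\tau$, and $F(\lambda')=-1$. It suffices to prove that
\begin{equation}\label{Fgoal}
|F(\lambda')|\le CN^4\eta\,e^{CtK}.
\end{equation}

\head{Case 1, $\gamma\le4a^2/(1-\theta)$} Put $\rho=N^2\tau/(1-\theta)$ and $W=\rho(\rho I+L)^{-1}$, and define $W'$ likewise. By Theorem 4 and $p_{ij}\ge p_0$,
\[
\frac{\det(\rho I+L')}{\det(\rho I+L)}=1+O(N\eta),\qquad \|W-W'\|_\infty\le CN\eta .
\]
Both $W$ and $W'$ are stochastic, so $|\tr W^j-\tr W'^{\,j}|\le CN^2j\eta$. For $\zeta=1+\lambda/\rho$ with $|\zeta|<1$,
\[
\det(L-\lambda I)=\det(\rho I+L)\,\exp\Big(-\sum_{j\ge1}\frac{\zeta^j\tr W^j}{j}\Big).
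\]
On the circle $|\lambda+\rho|=\rho-\tau$, we thus have $|F|\le CN^2\eta\rho/\tau\le CN^4\eta$.

By Theorem 5, $|\lambda'|\le N\tau/2$. Hence
\[
\rho<|\lambda'+\rho|\le\rho+\tau+\frac{|\lambda'|^2}{2\rho}\le\rho+\tau\Big(1+\frac{1-\theta}8\Big).
\]
On the other hand, $|\lambda_i+\rho|\ge\rho+\re\lambda_i$. Since $\tau\le\theta\re\lambda_i$, the number $\rho+\re\lambda_i$ exceeds $|\lambda'+\rho|$ by at least $\frac78(1-\theta)\re\lambda_i$. Apply Lemma 1(a) in the variable $\lambda+\rho$, with radius $\rho-\tau$. Its factors decrease with $|z_i|$, so
\[
|F(\lambda')|\le CN^4\eta\prod_i\Big(1+\frac{C\tau}{\re\lambda_i}+\frac C{N^2}\Big).
\]
Finally, $\re\lambda_i\ge\gamma$ implies
\[
\frac{\tau}{\re\lambda_i}\le t\,\frac{\gamma+a^2}{\re\lambda_i+a^2}\le\frac{Cta^2}{a^2+\re\lambda_i},
\]
and (\ref{count}) gives (\ref{Fgoal}).

\head{Case 2, $\gamma>4a^2/(1-\theta)$} We have $F(\lambda)+1=\det\big(I+(L'-L)(L-\lambda I)^{-1}\big)$. Also, $\|L'-L\|\le2d\eta$ in both the $2$-norm and the $\infty$-norm. Wherever the resolvent of $L$ is at most $CN^2$ in one of these norms,
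\begin{equation}\label{small}
|F(\lambda)|\le(1+CN^2\eta)^N-1\le C'N^3\eta .
\end{equation}
By (\ref{res}), this holds for $\lambda=\kappa^2$ with $|\im\kappa|\ge a$. It also holds on the line $\re\lambda=-\tau$. Indeed, diagonal dominance gives $\|(L-\lambda I)^{-1}\|_\infty\le1/\tau$ there, and $\tau\ge\theta a^2/K\ge cN^{-2}$.

Now let $\lambda=\kappa^2$ with $\re\lambda=\theta\gamma$ and $|\im\kappa|<a$. Then
\[
|\kappa|^2=\re\lambda+2(\im\kappa)^2\le\frac{1+\theta}2\,\gamma\le\frac{1+\theta}2\,|\lambda_i| .
\]
Hence $|\kappa\pm\sqrt{\lambda_i}|^2\ge c(a^2+\re\lambda_i)$. Apply Lemma 1(b) to $\kappa\mapsto F(\kappa^2)$, whose poles are among the $\pm\sqrt{\lambda_i}$. With (\ref{count}) and (\ref{small}), we obtain
\[
|F(\lambda)|\le CN^3\eta\,e^{CK}\qquad\text{on the whole line }\re\lambda=\theta\gamma .
\]

The function $F$ is bounded and analytic on the strip $-\tau\le\re\lambda\le\theta\gamma$. The distance from $\lambda'$ to the left boundary is at most a fraction $2t/\theta$ of the width. Hadamard's three-lines theorem now gives (\ref{Fgoal}). This proves Theorem 3.

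\end{document}
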